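# Global Acceleration for Quadratic Optimization with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that accelerated rates on the Stiefel manifold can hold globally, even when there are spurious local minima. Let $f$ be any quadratic function of an $n\times k$ matrix, with $k$ fixed, and let $W$ be a small random perturbation of the $k\times k$ identity. We give a method which, with any prescribed probability less than one, minimizes $f(XW)$ over orthonormal $X$ to within $\epsilon$ of the global minimum using $O(\epsilon^{-1/2}\log n)$ gradient evaluations. If $\kappa$ bounds the condition number at a global minimizer, then $O(\sqrt\kappa\log(n/\epsilon))$ evaluations suffice. These are the bounds of the Lanczos method for a single eigenvector, and the first is optimal. We assume neither convexity, nor an exact relaxation, nor a good initial point. We also show that the expected number of locally minimal values is bounded independently of $n$, and we extend the $\epsilon^{-1/2}$ rate to nonconvex quadratic programs with any fixed number of quadratic constraints.

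**Key words.** Stiefel manifold, global optimization, accelerated methods, Lanczos method, smoothed analysis

**AMS subject classifications.** 65F15, 65K05, 90C20, 90C26

## 1. Introduction

Quadratic functions of an orthonormal matrix are minimized in eigenvector calculations, in Procrustes problems, and in principal component analysis of heterogeneous data [8, 12]. Often the matrix is tall and thin, the objective is ill-conditioned, and the only affordable operation is a gradient evaluation.

Siegel [20] adapted Nesterov's method to orthogonality constraints. In his experiments on the Brockett cost, started from random points, the iteration count grows no faster than $\sqrt\kappa$, where $\kappa$ is the condition number at the minimizer. He considered a global rate out of reach, since a compact manifold carries no nonconstant convex function. The Brockett cost is indeed special, because all of its local minimizers are global. A general quadratic can have non-global local minimizers, and its semidefinite relaxations need not be exact [8]. Minimizing it is NP-hard when the number of columns is part of the input [18].

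In this paper we prove that, for a fixed number of columns, the accelerated rate nevertheless holds globally for every quadratic and most weightings of the columns. We consider
$$
\min_{X^TX=I_k} f_W(X),\qquad f_W(X)=f(XW),\qquad f(Y)=\tfrac12\langle Y,\mathcal AY\rangle+\langle A_0,Y\rangle, \tag{1.1}
$$
where $\mathcal A$ is any symmetric operator on $\mathbb R^{n\times k}$. The $k\times k$ matrix $W$ plays the role of the weights in the Brockett cost. Fixed weights can be absorbed into $f$, so we take $W$ to be a random perturbation of $I_k$ of size $\sigma$. This is a smoothed analysis in the sense of Spielman and Teng [22], with only $k(k+1)/2$ random parameters. The perturbation does not remove the nonconvexity, since nondegenerate local minimizers and positive relaxation gaps persist under small changes of $W$.

Our main result, Theorem 5.2, shows that with probability $1-\delta$ the global minimum of (1.1) is found to accuracy $\epsilon$ with
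$$
O\big(\epsilon^{-1/2}\log n\big)\qquad\text{or}\qquad O\big(\sqrt\kappa\,\log(n/\epsilon)\big) \tag{1.2}
$$
gradient evaluations. The second bound applies when $\kappa$ bounds the condition number at a global minimizer. The constants depend only on $k$, $\sigma$ and $\delta$, and they are polynomial in $1/\sigma$ and $1/\delta$. They grow rapidly with $k$, so this is a complexity result, and we have not implemented the method.

Earlier acceleration results on manifolds assume geodesic convexity [1, 16, 25] or guarantee only approximate critical points [9]. For the eigenvalue problem, Alimisis, Vary and Vandereycken [2] prove acceleration from an initial point close to the solution. Global results for (1.1) through semidefinite programming need conditions under which the relaxation is exact [12, 23]. Problems with a fixed number of quadratic constraints can be solved in polynomial time by algebraic methods [6, 7, 13], which use all the entries of the matrices. The rate $\epsilon^{-1/2}$ is known for eigenvectors [17, 19] and for trust region problems and their generalizations [14, 24], where there is hidden convexity. Block Lanczos methods have also been analyzed for $\mathcal AY=AY$ [11], where one Krylov space serves for all Lagrange multipliers. None of this structure is available for a general $\mathcal A$.

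Our method searches over the Lagrange multipliers. A minimizer is an eigenvector of the Lagrangian for one of its lowest few eigenvalues, and each of these eigenvalues is a difference of two concave functions of the multiplier. We deduce that, at every scale, only a bounded expected number of regions can contain a relevant multiplier. We run the Lanczos method in these regions and collect the resulting vectors in a subspace, as is done in eigenvalue optimization [15]. A continuity argument then shows that this subspace contains an approximate global minimizer.

Section 2 reduces (1.1) to a problem on the sphere, and section 3 recalls the block Lanczos method. Section 4 constructs the algorithm. Section 5 proves the complexity bounds and gives two further applications.

## 2. Quadratic Problems on the Stiefel Manifold

We write $S_{n,k}=\{X\in\mathbb R^{n\times k}:X^TX=I_k\}$ and assume $n\ge k+3$. The Euclidean and Frobenius norms are denoted by $|\cdot|$, and eigenvalues are listed in increasing order. We work in exact arithmetic and count evaluations of the Euclidean gradient $\nabla f(Y)=\mathcal AY+A_0$.

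We assume that a bound $L>0$ with $\|\mathcal A\|\le L$ and $|A_0|\le L$ is known. The weight is $W=G^{1/2}$, where $G$ is uniformly distributed among the symmetric matrices with $|G-I_k|\le\sigma$, and $0<\sigma\le1/2$.

Let $Hf_W(X^*)$ be the Riemannian Hessian at a local minimizer $X^*$, viewed as a quadratic form on the tangent space. We define
$$
\kappa(X^*)=\frac{L}{\min_{|V|=1}Hf_W(X^*)(V)}\in(0,\infty].
$$
In [20] the numerator is the largest eigenvalue of the Riemannian Hessian, and the canonical metric is used. For the Brockett cost, with its matrix shifted to have smallest eigenvalue zero and $L=\|\mathcal A\|$, the two definitions agree up to a constant factor.

### 2.1. A Problem on the Sphere

Let $A,B_1,\dots,B_m$ be symmetric $N\times N$ matrices with $N\ge m+3$, and put $Q(x)=(x^TB_ix)_{i=1}^m$. Assume that $\|A\|\le1$ and that $|Q(x)|\le1$ for all unit vectors $x$. Let $\Lambda$ be a convex polytope in the unit ball of $\mathbb R^m$, and let $|b|\le1$. We study
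$$
\min_{|x|=1}F(x),\qquad F(x)=x^TAx+\max_{z\in\Lambda}\langle z,Q(x)-b\rangle. \tag{2.1}
$$
The second term is a penalty for $m$ quadratic constraints with right-hand side $b$. Throughout, $C$ denotes a constant which depends only on $m$ and may change from line to line.

Put $H(z)=A+\sum_iz_iB_i$, let $\lambda_i(z)$ be its eigenvalues, and let
$$
S_i(z)=\lambda_1(z)+\dots+\lambda_i(z),\qquad S_0=0.
$$
By Ky Fan's principle, $S_i(z)$ is the minimum of $\operatorname{tr}(U^TH(z)U)$ over $U\in S_{N,i}$. Hence $S_i$ is concave and $i$-Lipschitz.

**Definition 2.1.** Let $P\succeq0$. A unit vector $x$ and a point $z\in\Lambda$ form a *critical pair for $P$, of level $j$*, if $1\le j\le m+1$, the maximum in (2.1) is attained at $z$, and $x$ is an eigenvector for the $j$-th eigenvalue of $H(z)+P$. When $P=0$, the *gap* of the pair is $\lambda_{m+2}(z)-\lambda_j(z)$.

A critical pair satisfies
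$$
F(x)+x^TPx=\lambda_j\big(H(z)+P\big)-\langle z,b\rangle. \tag{2.2}
$$
The next lemma is a form of the usual second-order necessary condition.

**Lemma 2.2.** *For every $P\succeq0$, some global minimizer of $F(x)+x^TPx$ on the unit sphere belongs to a critical pair for $P$.*

*Proof.* Subtract $\omega|z|^2$, with $\omega>0$, inside the maximum in (2.1). The maximum becomes a $C^1$ function of $Q(x)-b$ whose gradient is the maximizer $z$. Let $x$ minimize the modified objective. Then $(H(z)+P)x=\theta x$ for some $\theta$.

Let $v$ be a unit vector orthogonal to $x,B_1x,\dots,B_mx$. It is then also orthogonal to $(A+P)x$. Along the curve $x\cos t+v\sin t$, the modified objective therefore changes by
$$
\big(v^T(H(z)+P)v-\theta\big)\sin^2t+o(t^2).
$$
So $H(z)+P-\theta I$ is positive semidefinite on the span of $x$ and all such $v$. This subspace has codimension at most $m$, so $\theta$ is one of the lowest $m+1$ eigenvalues. Now let $\omega\to0$ along a subsequence on which $(x,z)$ converges and the level is constant. ∎

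### 2.2. Reduction from the Stiefel Manifold

Take $m=k(k+1)/2$ and $N=nk+1$. Identify $\mathbb R^m$ isometrically with the symmetric $k\times k$ matrices, and write $x=(Z,t)\in\mathbb R^{n\times k}\times\mathbb R$. For a constant $\rho\ge1$ define
$$
x^TAx=\frac{\frac12\langle Z,\mathcal AZ\rangle+t\langle A_0,Z\rangle}{\rho L},\qquad Q(x)=Z^TZ,\qquad \Lambda=m^{-1/2}[-1,1]^m,
$$
and
$$
\tau=\frac1{1+\operatorname{tr}G},\qquad b=\tau G,\qquad x(X)=\sqrt\tau\,(XW,1).
$$
The unit vectors with $Q(x)=b$ are exactly the vectors $\pm x(X)$ with $X\in S_{n,k}$, and
$$
F(x(X))=\frac{\tau}{\rho L}f_W(X). \tag{2.3}
$$
Among the data of (2.1), only $b$ depends on $G$. The inverse map $G=b/(1-\operatorname{tr}b)$ has bounded derivative on the relevant set, so $b$ has density at most $C\sigma^{-m}$. Once $A_0=\nabla f(0)$ is known, a product with $H(z)$ costs one gradient evaluation.

**Lemma 2.3.** *The following hold for a sufficiently large $\rho$ depending only on $k$.*

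*(a) Let $x=(Z,t)$ be a unit vector, and let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension at least $k$ containing the columns of $Z$. Then some $X\in S_{n,k}$ with columns in $\mathcal U$ satisfies $F(x(X))\le F(x)$.*

*(b) If $X^*$ is a local minimizer of (1.1), then $x(X^*)$ belongs to a critical pair for $P=0$ with gap at least $1/(C\kappa(X^*))$.*

*Proof.* (a) Since $F$ is even, we may assume $t\ge0$. Take a polar decomposition $Z=XQ(x)^{1/2}$ with the columns of $X$ in $\mathcal U$. We have $b\succeq I/C$, $\tau\ge1/C$ and $t^2-\tau=\operatorname{tr}(b-Q(x))$. Therefore
$$
|x-x(X)|\le|Q(x)^{1/2}-b^{1/2}|+|t-\sqrt\tau|\le C|Q(x)-b|.
$$
Passing from $x$ to $x(X)$ raises the first term of $F$ by at most $C|Q(x)-b|/\rho$. It lowers the second term by at least $|Q(x)-b|/\sqrt m$.

(b) Write $x=x(X^*)=(Z,t)$. The constraints $|x|=1$ and $Q(x)=b$ have independent gradients at $x$, so there are multipliers $z,\theta$ with
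$$
H(z)x=Ax+(Zz,0)=\theta x.
$$
The last coordinate gives $|\theta|\le C/\rho$, and the others then give $|z|\le C/\rho$. Thus $z\in\Lambda$ for large $\rho$. It attains the maximum in (2.1) because $Q(x)=b$.

On the constraint manifold, the forms $A$ and $H(z)-\theta I$ differ by a constant. Differentiating (2.3) twice along a curve through $X^*$ with velocity $V$ gives
$$
2v^T(H(z)-\theta I)v=\frac{\tau}{\rho L}Hf_W(X^*)(V)\ge\frac{|v|^2}{C\kappa(X^*)},\qquad v=\sqrt\tau\,(VW,0).
$$
These vectors $v$ form a subspace of codimension $m+1$, so $\lambda_{m+2}(z)-\theta\ge1/(C\kappa(X^*))$. Adjoining $x$ to this subspace shows that $\theta\le\lambda_{m+1}(z)$. ∎

## 3. The Block Lanczos Method

Let $H$ be a symmetric $N\times N$ matrix with $\|H\|\le2m+2$ and eigenvalues $\lambda_i$. Let $J\le m+2$. The *error* of a frame $U\in S_{N,J}$ is
$$
e(U)=\operatorname{tr}(U^THU)-(\lambda_1+\dots+\lambda_J)\ge0.
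$$
A *run of degree $d$* from an $N\times J$ block $U_0$ returns the frame $U$ of Ritz vectors for the $J$ lowest Ritz values on the column span of $U_0,HU_0,\dots,H^dU_0$. It costs $J(d+1)$ matrix-vector products. Each Ritz value is at least the corresponding eigenvalue. Hence, for every $i\le J$, the sum of the first $i$ Ritz values exceeds $\lambda_1+\dots+\lambda_i$ by at most $e(U)$.

We need two estimates of a standard type (compare [17, 19]).

**Lemma 3.1.** *Let $\eta,p,\varrho\in(0,1/2]$.*

*(a) A run of degree at least $C\eta^{-1/2}\log(N/(\eta p))$ from a standard Gaussian block gives $e(U)\le\eta$ with probability at least $1-p$.*

*(b) Suppose that $\lambda_{J+1}-\lambda_J\ge\gamma>0$, and let $U_0\in S_{N,J}$. Every unit vector in the span of the first $J$ eigenvectors is within $(e(U_0)/\gamma)^{1/2}$ of the span of $U_0$. If $e(U_0)\le\gamma/2$, then a run of degree at least $C\gamma^{-1/2}\log(1/\varrho)$ from $U_0$ gives $e(U)\le\varrho\,e(U_0)$.*

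*Proof.* See Appendix A. ∎

## 4. Global Acceleration

There are two difficulties in applying the Lanczos method to (2.1).

The first is that the multiplier $z$ is unknown. Roughly speaking, it is a critical point of $\lambda_j(z)-\langle z,b\rangle$, which is neither convex nor concave when $j>1$. Trying every point of a fine grid would make the exponent of $\epsilon$ grow with $m$. We instead use cells adapted to the concave functions $S_i$, and show that few of them can contain a critical point.

The second is that, without strong duality, eigenvalues give no direct certificate of global optimality. We deal with this by giving each cell a test which remains correct when any penalty $P$ vanishing on the computed vectors is added. In section 5 this lets us deform the full problem continuously into its restriction to the computed subspace.

### 4.1. Macbeath Regions

Let $u:\mathbb R^m\to\mathbb R$ be such that $u-|z|^2$ is convex, and suppose that $u$ is $\ell$-Lipschitz on the ball of radius $2$, with $\ell\ge1$. Define
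$$
\Delta_hu(c)=u(c+h)+u(c-h)-2u(c),\qquad M(c)=\{h:\Delta_hu(c)\le1\}.
$$
The set $M(c)$ is a symmetric convex body, the analogue for functions of a Macbeath region. We write $\|\cdot\|_c$ for the norm with unit ball $M(c)$ and $\|\cdot\|_c^*$ for its dual. The dual unit ball is the polar body $M(c)^\circ$.

The function $h\mapsto\Delta_hu(c)$ is convex and vanishes at $0$. So, for $|c|\le1$,
$$
\Delta_hu(c)\le\|h\|_c\ \text{ if }h\in M(c),\qquad \|h\|_c\le\max\{1,\Delta_hu(c)\},\qquad |h|\le\|h\|_c\le2\ell|h|. \tag{4.1}
$$
To *normalize $u$ at $c$* is to subtract a supporting affine function, so that $u\ge0=u(c)$. This preserves all second differences, and afterwards $u(c+h)\le\|h\|_c$ on $M(c)$.

We begin with a version of the classical overlap property of Macbeath regions [10].

**Lemma 4.1.** *If $\|c'-c\|_c\le1/2$, then $\frac14M(c)\subset M(c')\subset4M(c)$.*

*Proof.* Normalize $u$ at $c$. If $h\in\frac12M(c)$, then $c'\pm h\in c+M(c)$. Hence $\Delta_hu(c')\le2$ and $h/2\in M(c')$.

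If $h\in M(c')$, then $u(c'+h)+u(c'-h)\le1+2u(c')\le2$. The point $c\pm h/2$ is the midpoint of $c'\pm h$ and $2c-c'$, and $u(2c-c')\le1/2$. Hence $\Delta_{h/2}u(c)\le2$ and $h/4\in M(c)$. ∎

We call a set *$a$-separated* if $\max\{\|c-c'\|_c,\|c-c'\|_{c'}\}\ge a$ for any two of its points. By (4.1), such a subset of the unit ball has at most $C\ell^m$ points. In this subsection $C$ may also depend on $a$.

The next lemma says that the polar bodies of a separated set have bounded total volume. It is related to the correspondence between caps of a convex body and of its polar in [3]. We give a direct proof.

**Lemma 4.2.** *If $\mathcal S$ is an $a$-separated subset of the unit ball, then*
$$
\sum_{c\in\mathcal S}\operatorname{vol}M(c)^\circ\le C\ell^m.
$$

*Proof.* Consider the approximate subdifferential
$$
\mathcal D_c=\{y:\ u(z)\ge u(c)+\langle y,z-c\rangle-1\ \text{ for all }z\}.
$$
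It is a compact convex subset of the ball of radius $\ell+1$.

We claim that $\mathcal D_c-\mathcal D_c\supset\frac12M(c)^\circ$. Normalizing $u$ at $c$ only translates $\mathcal D_c$, so we may do this, and then $0\in\mathcal D_c$. Let $\|h\|_c=1$, so that $u(c+h)+u(c-h)=1$. Changing the sign of $h$ if necessary, we have $u(c+h)\ge1/2$. A subgradient $y$ at $c+h$ then satisfies $\langle y,h\rangle\ge1/2$. With $\alpha=1/(2\langle y,h\rangle)\le1$ we get
$$
u(z)\ge\alpha u(z)\ge\alpha\langle y,z-c-h\rangle=\langle\alpha y,z-c\rangle-\tfrac12 .
$$
So $\alpha y\in\mathcal D_c$ and $\langle\alpha y,h\rangle=1/2$. The support function of $\mathcal D_c-\mathcal D_c$ is therefore at least $\frac12\|\cdot\|_c$, which proves the claim.

We return to the original $u$. By John's theorem, $\mathcal D_c$ contains a translate of $(\mathcal D_c-\mathcal D_c)/(2m)$. So it contains $y_c+M(c)^\circ/(4m)$ for some $y_c$. Put
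$$
\mathcal Y_c=y_c+M(c)^\circ/(8m).
$$
These sets lie in the ball of radius $\ell+1$. It is therefore enough to show that each point $y$ belongs to at most $C$ of them.

Suppose that $y\in\mathcal Y_c\cap\mathcal Y_{c'}$, and let $h=c'-c$. Since $y+M(c)^\circ/(8m)\subset\mathcal D_c$ and $y\in\mathcal D_{c'}$, we have
$$
u(c')\ge u(c)+\langle y,h\rangle+\frac{\|h\|_c}{8m}-1,\qquad u(c)\ge u(c')-\langle y,h\rangle-1.
$$
Adding gives $\|c'-c\|_c\le16m$.

Now let $\mathcal S_y=\{c\in\mathcal S:y\in\mathcal Y_c\}$ and consider the norm $\max_{c\in\mathcal S_y}\|\cdot\|_c$. In this single norm, all distances between distinct points of $\mathcal S_y$ lie in $[a,32m]$. A volume comparison shows that $\mathcal S_y$ has at most $(1+64m/a)^m$ points. ∎

We use this to count the regions on which a tilted function is nearly constant.

**Lemma 4.3.** *Let $\phi:\mathbb R^m\to\mathbb R$ and $\omega>0$. Call $c$ flat for $b$ if the oscillation of $\phi(z)-\langle z,b\rangle$ on $c+M(c)$ is at most $\omega$. There is a measurable function $\mathcal N$ with*
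$$
\int_{\mathbb R^m}\mathcal N(b)\,db\le C(\ell\omega)^m
$$
*such that, for every $b$, every $a$-separated set of flat points in the unit ball has at most $\mathcal N(b)$ elements.*

*Proof.* Fix a maximal $\frac18$-separated subset $\mathcal S$ of the unit ball. For $\bar c\in\mathcal S$, let $\mathcal Z_{\bar c}$ be the set of $b$ for which $\phi(z)-\langle z,b\rangle$ has oscillation at most $\omega$ on $\bar c+\frac18M(\bar c)$. This set is closed, and any two of its points differ by an element of $8\omega M(\bar c)^\circ$. By Lemma 4.2,
$$
\sum_{\bar c\in\mathcal S}\operatorname{vol}\mathcal Z_{\bar c}\le C(\ell\omega)^m.
$$

By maximality, each $c$ in the unit ball can be assigned a point $\bar c\in\mathcal S$ with $\|c-\bar c\|_c<\frac18$ and $\|c-\bar c\|_{\bar c}<\frac18$. Lemma 4.1 gives $\bar c+\frac18M(\bar c)\subset c+M(c)$. So $b\in\mathcal Z_{\bar c}$ whenever $c$ is flat for $b$.

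The points of an $a$-separated set which are assigned to $\bar c$ are at least $a/4$ apart in the norm $\|\cdot\|_{\bar c}$, so there are at most $C$ of them. We take $\mathcal N=C\sum_{\bar c}\mathbf 1_{\mathcal Z_{\bar c}}$. ∎

### 4.2. Cells

Fix integers $1\le s_0\le s_1$, and put $\eta_s=2^{-s}$, $\nu=\eta_{s_0}$ and $r=m+2$. The algorithm has two phases. The first consists of the stages $s=0,\dots,s_0$ and uses the block size $J=r$. The second consists of the stages $s=s_0+1,\dots,s_1$ and is run separately for each $J\le m+1$. We suppress $J$ in the notation.

At stage $s$ we use the regions $M_s(c)$ of the function
$$
u_s=\underbrace{|z|^2+\frac1{\eta_s}\Big(\psi-\sum_{i\le J}S_i\Big)}_{w_s}-\frac1\nu\sum_{J<i\le r}S_i,\qquad\psi(z)=2\operatorname{dist}(z,\Lambda). \tag{4.2}
$$
This function does not depend on $b$. It is a sum of convex terms, and it is $C/\eta_s$-Lipschitz on the ball of radius $2$. At $s=s_0$ it is the same for all $J$. Both $u_s-u_{s-1}$ and $2u_{s-1}-u_s$ are convex, so
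$$
\tfrac12M_{s-1}(c)\subset M_s(c)\subset M_{s-1}(c). \tag{4.3}
$$

Write $\Box=[-1,1]^m$. Let $\Gamma=5$ in the first phase and $\Gamma=640m$ in the second.

**Definition 4.4.** A *cell* of stage $s$ consists of a center $c\in\Lambda$, an invertible $m\times m$ matrix $E$, and a frame $U=[v_1,\dots,v_J]\in S_{N,J}$. Put $R_i(z)=\sum_{l\le i}v_l^TH(z)v_l$.

- The *domain* of the cell is $c+\frac1{4m}E\Box$.
- The cell is *valid* if the columns of $E$ lie in $M_s(c)$, $M_s(c)\subset4\Gamma E\Box$, and $R_i(c)-S_i(c)\le\eta_s$ for all $i\le J$.
- The cell is *active* if, for some $j\le\min\{J,m+1\}$,
$$
\|E^T(Q(v_j)-b)\|_\infty\le14\eta_s. \tag{4.4}
$$

The domain of a valid cell lies in $c+\frac14M_s(c)$ and contains $c+M_s(c)/(16m\Gamma)$.

The functions $R_i-S_i$ and $\psi$ are nonnegative, $R_i$ is affine, and $\psi(c)=0$. For $h\in M_s(c)$ and $i\le J$, the second differences of $-S_i$ and $\psi$ at $c$ are at most $\eta_s$. A valid cell therefore satisfies
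$$
0\le R_i-S_i\le3\eta_s\quad(i\le J),\qquad0\le\psi\le\eta_s\qquad\text{on }c+M_s(c). \tag{4.5}
$$

**Lemma 4.5.** *Consider a valid cell of stage $s$.*

*(a) Let $P\succeq0$ satisfy $PU=0$. Let $(x,z)$ be a critical pair for $P$, of level $j\le J$, with $z$ in the domain of the cell. Then (4.4) holds for this $j$, and $F(x)+x^TPx$ is within $7\eta_s$ of $v_j^TH(c)v_j-\langle c,b\rangle$.*

*(b) If (4.4) holds for $j$, then $\lambda_j(z)-\langle z,b\rangle$ has oscillation at most $C\eta_s$ on $c+M_s(c)$.*

*Proof.* Write $\eta=\eta_s$ and $M=M_s(c)$.

(a) Choose an ordered orthonormal eigenbasis $x_1,\dots,x_N$ of $H(z)+P$ with $x_j=x$. For $i\le j$, consider the affine function
$$
T_i(z')=\sum_{l\le i}x_l^T(H(z')+P)x_l.
$$
Since $P\succeq0$, we have $T_i\ge S_i$ everywhere. Since $PU=0$, Ky Fan's principle for $H(z)+P$ gives $T_i(z)\le R_i(z)$.

By (4.5), the affine function $T_i-R_i$ is at least $-3\eta$ on $z+\frac12M$, and it is at most $0$ at $z$. Its gradient therefore has dual norm at most $6\eta$. Subtracting the cases $i=j$ and $i=j-1$ gives
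$$
\|Q(x)-Q(v_j)\|_c^*\le12\eta.
$$
The point $z$ attains the maximum in (2.1), and $|Q(x)-b|\le2$. So for $h\in\frac12M$,
$$
\langle Q(x)-b,h\rangle\le\psi(z+h)\le\eta.
$$
Thus $\|Q(x)-b\|_c^*\le2\eta$, and so $\|Q(v_j)-b\|_c^*\le14\eta$. This implies (4.4).

By (2.2), $F(x)+x^TPx=T_j(z)-T_{j-1}(z)-\langle z,b\rangle$. This is within $3\eta$ of $v_j^TH(z)v_j-\langle z,b\rangle$. Replacing $z$ by $c$ changes the last expression by at most $14\eta/4$.

(b) By (4.5), $|\lambda_j(z)-v_j^TH(z)v_j|\le3\eta$ on $c+M$. By (4.4) and the inclusion $M\subset4\Gamma E\Box$, the affine function $v_j^TH(z)v_j-\langle z,b\rangle$ has oscillation at most $C\eta$ there. ∎

The second phase relies on the fact that a large spectral gap persists across a cell.

**Lemma 4.6.** *Consider a valid cell of stage $s_0$, and let $\theta_i=v_i^TH(c)v_i$. For $i\le m+1$ and $z\in c+\frac12M_{s_0}(c)$,*
$$
\tfrac12(\theta_{i+1}-\theta_i)-9\nu\le\lambda_{i+1}(z)-\lambda_i(z)\le\tfrac32(\theta_{i+1}-\theta_i)+9\nu.
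$$

*Proof.* By (4.5), the affine function $g=R_{i+1}-2R_i+R_{i-1}$ is within $6\nu$ of $\lambda_{i+1}-\lambda_i\ge0$ on $c+M_{s_0}(c)$. So $g+6\nu$ is nonnegative on this set, which is symmetric about $c$. On $c+\frac12M_{s_0}(c)$ it therefore lies between $\frac12$ and $\frac32$ times its value at $c$. That value is $\theta_{i+1}-\theta_i+6\nu$. ∎

### 4.3. The Algorithm

The algorithm refines only the active cells. Hierarchies of Macbeath regions were used for polytope membership queries by Arya, da Fonseca and Mount [4]. Here the hierarchy is built only where it is needed.

> **Algorithm 1.** Multiplier Search with Block Lanczos
>
> **Data:** problem (2.1), integers $s_0\le s_1$, a failure probability $\delta$.
>
> **Result:** a subspace $\mathcal V\subset\mathbb R^N$.
>
> *Stage $s$*, given a set $\Omega_{s-1}\subset\Lambda$, consists of two steps.
>
> 1. While some $c\in\Omega_{s-1}$ lies outside the domains of all the cells built so far in this stage, build a cell with center $c$ as in section 4.4.
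> 2. Let $\Omega_s$ be the part of $\Omega_{s-1}$ covered by the domains of the active cells of this stage.
>
> *First phase.* Set $J=r$ and $\Omega_{-1}=\Lambda$. Run the stages $0,\dots,s_0$.
>
> *Second phase.* For each $J=1,\dots,m+1$, start from the output of the first phase and do the following.
>
> 1. *Retain* the active cells of stage $s_0$ with $\theta_{J+1}-\theta_J\ge30\nu$, and use the first $J$ columns of their frames.
> 2. Intersect $\Omega_{s_0}$ with the union of the domains of the retained cells.
> 3. Run the stages $s_0+1,\dots,s_1$.
>
> Return the span $\mathcal V$ of the frames of all the cells built, active or not.

### 4.4. Building a Cell

It remains to show that one cell costs a bounded number of Lanczos runs. We find $E$ by the determinant-doubling procedure used for barycentric spanners [5], starting from the shape of a cell of the previous stage. Put $\varrho=1/(130r)$.

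**Lemma 4.7.** *Suppose that all cells of earlier stages are valid, and let $c\in\Omega_{s-1}$.*

*(a) In the first phase, at most $C$ runs from Gaussian blocks produce a valid cell with center $c$, provided that each run has error at most $\varrho\eta_s$.*

*(b) In the second phase, at most $C$ deterministic runs of degree at most $C\nu^{-1/2}$ produce a valid cell with center $c$.*

*Proof.* Write $\eta=\eta_s$, and let $\|\cdot\|_c$ be the norm of $M_s(c)$. If $s\ge1$, choose as *parent* an active cell of stage $s-1$ whose domain contains $c$.

In the second phase, also choose a retained cell whose domain contains $c$, with center $c_0$ and matrix $E_0$. By Lemma 4.6,
$$
\lambda_{J+1}-\lambda_J\ge6\nu\quad\text{on }c_0+\tfrac12M_{s_0}(c_0). \tag{4.6}
$$
On this set, by Lemma 3.1(b), a run of degree $C\nu^{-1/2}$ reduces any initial error of at most $3\nu$ by the factor $\varrho$.

*The frame.* We make one run for $H(c)$. In the second phase it starts from the parent's frame, whose error at $c$ is at most $3\eta_{s-1}=6\eta\le3\nu$ by (4.5). In both phases the resulting frame $U$ has error $e_c\le6\varrho\eta\le\eta$.

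*A membership test.* We construct a test for vectors $h$ with $|h|\le2m$ such that
$$
h\text{ accepted}\ \Rightarrow\ \|h\|_c\le1,\qquad h\text{ rejected}\ \Rightarrow\ \|h\|_c\ge1/\Gamma. \tag{4.7}
$$

In the second phase, first reject $h$ if $h\notin\frac1{8m}E_0\Box$. Since $M_{s_0}(c_0)\subset20E_0\Box$, Lemma 4.1 and (4.3) then give $\|h\|_c\ge1/(640m)$. Otherwise $h\in\frac18M_{s_0}(c_0)\subset\frac12M_{s_0}(c)$. In that case (4.6) holds at $c\pm h$, and $\Delta_hu_{s_0}(c)\le1/2$. So the last term of (4.2) contributes at most $1/2$ to $\Delta_hu_s(c)$. In the first phase this term is absent.

Next make runs for $H(c+h)$ and $H(c-h)$, and call their errors $e_+$ and $e_-$. Let $\Delta=\Delta_hw_s(c)$. Let $\tilde\Delta$ be the same quantity with each $S_i$ replaced by the computed sum of Ritz values. Then
$$
|\tilde\Delta-\Delta|\le\frac r\eta(e_++e_-+2e_c).
$$
In the first phase, $e_\pm\le\varrho\eta$. In the second phase we start both runs from $U$. The two initial errors add up to $\Delta_h(-S_J)(c)+2e_c$. This is at most $\nu/2+2e_c\le3\nu$, and it is also at most $\eta(\Delta+1)$. Hence $e_++e_-\le\varrho\eta(\Delta+1)$. In both phases we obtain
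$$
|\tilde\Delta-\Delta|\le(\Delta+1)/10.
$$
Accept $h$ if $\tilde\Delta\le1/3$, and reject it otherwise. Acceptance gives $\Delta\le1/2$, and hence $h\in M_s(c)$. Rejection gives $\Delta\ge1/5$, and hence $\|h\|_c\ge1/5$ by (4.1). This proves (4.7).

*The matrix $E$.* If $s\ge1$, start with $\frac18$ times the parent's matrix. If $s=0$, start with a small constant multiple of the identity. By Lemma 4.1, (4.1) and (4.3), the columns of $E$ lie in $M_s(c)$ and $M_s(c)\subset CE\Box$.

Test the vectors $Ew$ for all $w\in(m\Gamma)^{-1}\mathbb Z^m$ with $\|w\|_\infty=2$. If one is accepted, substitute it for a column $i$ of $E$ with $|w_i|=2$, and repeat. Each substitution doubles $|\det E|$ and keeps the columns in $M_s(c)$. So there are at most $C$ substitutions.

At the end, every grid vector is rejected. Any $w\in\mathbb R^m$ with $\|w\|_\infty=2$ is within $1/(2m\Gamma)$ of such a grid vector in each coordinate. Therefore
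$$
\|Ew\|_c\ge\frac1\Gamma-\frac{m}{2m\Gamma}=\frac1{2\Gamma}.
$$
This says that $M_s(c)\subset4\Gamma E\Box$. ∎

## 5. Complexity Results

### 5.1. The Problem on the Sphere

**Theorem 5.1.** *Fix $A,B_1,\dots,B_m$ and $\Lambda$. Let $b$ be a random point of the unit ball with density at most $D$. Let $\epsilon,\delta\in(0,1/2]$, $\nu=2^{-s_0}$, $s_1=s_0+\lceil2\log_2(1/\epsilon)\rceil$ and $K=CD/\delta$. With probability at least $1-\delta$, Algorithm 1 has the following properties.*

*(a) It stops after at most $K\nu^{-1/2}\log\big(N/(\nu\epsilon\delta)\big)$ matrix-vector products, and $\dim\mathcal V\le K\log(1/(\nu\epsilon))$.*

*(b) The minimum of $F$ over the unit vectors of $\mathcal V$ exceeds its global minimum by at most $K\nu$.*

*(c) Every critical pair $(x,z)$ for $P=0$ with gap at least $54(m+1)\nu$ satisfies $\operatorname{dist}(x,\mathcal V)\le\epsilon$.*

*Proof. Validity.* As long as all cells are valid, the centers of a stage are $1/(16m\Gamma)$-separated, because each center lies outside the earlier domains. So stage $s$ makes at most $C\eta_s^{-m}$ runs up to the first failure. In the first phase we use independent Gaussian blocks and apply Lemma 3.1(a) with $p=\delta\eta_s^{m+1}/C$. The required degree is $C\eta_s^{-1/2}\log(N/(\eta_s\delta))$. By a union bound and Lemma 4.7, all cells are valid with probability at least $1-\delta/2$. We work on this event.

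*(a)* Apply Lemma 4.3 with $u=u_s$, $\ell=C/\eta_s$, $\omega=C\eta_s$ and $\phi=\lambda_j$, and sum over $j$. By Lemma 4.5(b), stage $s$ has at most $\mathcal N_s(b)$ active cells, where
$$
\mathbb E\,\mathcal N_s(b)\le CD. \tag{5.1}
$$
The function $\mathcal N_s$ does not depend on the Gaussian blocks or on the choices of centers. The bound (5.1) does not depend on $s$ or $N$.

Consider the centers of stage $s$ which lie in the domain of a given cell of stage $s-1$. By Lemma 4.1 and (4.3), they are at least $1/(128m\Gamma)$ apart in the norm of that cell, so there are at most $C$ of them. Hence stage $s\ge1$ builds at most $C\mathcal N_{s-1}(b)$ cells, and stage $0$ builds at most $C$. We also have $D\ge1/C$.

The number of products is therefore bounded by a function of $b$ with expectation at most
$$
CD\Big(\sum_{s\le s_0}\eta_s^{-1/2}\log\frac N{\eta_s\delta}+(s_1-s_0)\nu^{-1/2}\Big)\le CD\,\nu^{-1/2}\log\frac N{\nu\epsilon\delta}.
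$$
In the same way, $\dim\mathcal V$ is bounded by a function of $b$ with expectation at most $CDs_1$. Apply Markov's inequality to these two functions and to $\mathcal N_{s_0}$, each with failure probability $\delta/6$. This gives (a), and also $\mathcal N_{s_0}(b)\le CD/\delta$.

*(b)* Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$, and for $t\ge0$ set
$$
\Phi(t)=\min_{|x|=1}\big(F(x)+t\,x^T\Pi x\big).
$$
This function is continuous, and $\Phi(0)$ is the global minimum of $F$. By compactness, $\Phi(t)$ tends to the minimum of $F$ over the unit vectors of $\mathcal V$ as $t\to\infty$.

Fix $t$. Lemma 2.2 gives a critical pair $(x,z)$ for $P=t\Pi$ with value $\Phi(t)$. The matrix $P$ annihilates the frame of every cell. If $s\le s_0$ and $z\in\Omega_{s-1}$, then $z$ lies in the domain of some cell of stage $s$. That cell is active by Lemma 4.5(a), so $z\in\Omega_s$. By induction, $z$ lies in the domain of an active cell of stage $s_0$.

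By Lemma 4.5(a) again, $\Phi(t)$ is within $7\nu$ of one of the numbers $v_j^TH(c)v_j-\langle c,b\rangle$ attached to these cells. There are at most $(m+1)\mathcal N_{s_0}(b)$ such numbers, and they do not depend on $t$. The range of $\Phi$ is an interval, so its length is at most
$$
14\nu(m+1)\mathcal N_{s_0}(b)\le K\nu.
$$

*(c)* Let $j$ be the level of the pair. There is a $J$ with $j\le J\le m+1$ and $\lambda_{J+1}(z)-\lambda_J(z)\ge54\nu$. As in (b), $z$ lies in $\Omega_{s_0}$ and in the domain of an active cell of stage $s_0$. By Lemma 4.6, that cell is retained for this $J$.

The same induction in the second phase puts $z$ in the domain of a cell of stage $s_1$. By (4.5), its frame has error at most $3\eta_{s_1}\le3\nu\epsilon^2$ for $H(z)$. Lemma 3.1(b) now gives $\operatorname{dist}(x,\mathcal V)\le\epsilon$. ∎

### 5.2. The Stiefel Manifold

For (1.1), we run Algorithm 1 on the problem of section 2.2. Let $\mathcal U\subset\mathbb R^n$ be spanned by the columns of $Z$ for all $(Z,t)\in\mathcal V$, and enlarge it to dimension $k$ if necessary. We return a minimizer $\hat X$ of $f_W$ among the orthonormal matrices with columns in $\mathcal U$. Forming this small problem takes $k\dim\mathcal U$ gradient evaluations, and solving it takes none.

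**Theorem 5.2.** *Let $f$ be any quadratic as in section 2. Let $\kappa\ge2$, $\epsilon,\delta\in(0,1/2]$ and*
$$
K=C_k\,\sigma^{-k(k+1)/2}\,\delta^{-1},
$$
*where $C_k$ depends only on $k$. With probability at least $1-\delta$ over $W$ and the Gaussian blocks, the method uses at most*
$$
K\sqrt\kappa\,\log\frac{n\kappa}{\epsilon\delta}
$$
*gradient evaluations, and its output $\hat X\in S_{n,k}$ satisfies both of the following.*

*(a) $f_W(\hat X)-\min_{S_{n,k}}f_W\le KL/\kappa$.*

*(b) If some global minimizer $X^*$ of $f_W$ has $\kappa(X^*)\le\kappa$, then $f_W(\hat X)-\min_{S_{n,k}}f_W\le\epsilon L$.*

*Proof.* Apply Theorem 5.1 with $D=C\sigma^{-m}$ and with $\epsilon/C$ in place of $\epsilon$. Take $\nu$ to be the largest power of two below $1/(C\kappa)$. Theorem 5.1(a) gives the bound on the number of evaluations. By (2.3) and Lemma 2.3(a),
$$
f_W(\hat X)-\min_{S_{n,k}}f_W\le CL\Big(\min_{x\in\mathcal V,\,|x|=1}F(x)-\min_{|x|=1}F(x)\Big).
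$$
So (a) follows from Theorem 5.1(b).

For (b), Lemma 2.3 shows that $x(X^*)$ minimizes $F$ and belongs to a critical pair with gap at least $54(m+1)\nu$. By Theorem 5.1(c), some unit vector of $\mathcal V$ is within $2\epsilon/C$ of $x(X^*)$. Since $F$ is $4$-Lipschitz on the sphere, (b) follows. ∎

Taking $\kappa=K/\epsilon$ in (a) gives accuracy $\epsilon L$ with $O\big(K^{3/2}\epsilon^{-1/2}\log(nK/\epsilon)\big)$ evaluations, with no assumption on the minimizers. When $\kappa\ge n^2$, we can instead recover all of $f$ from $nk+1$ evaluations. So $\kappa$ can be dropped from the logarithm, and we obtain both bounds in (1.2).

The remaining work in the method consists of operations on vectors of length $nk+1$, eigenvalue problems whose size is proportional to the Lanczos degree, polyhedral computations in $\mathbb R^m$, and the final small problem. That problem has dimension $O(K\log(\kappa/\epsilon))$ and a fixed number of quadratic constraints, so it can be solved to the required accuracy in polynomial time by [7].

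The bound $O(\epsilon^{-1/2}\log n)$ is optimal for every fixed $k$ and $\sigma$. Simchowitz, El Alaoui and Recht [21] prove the following lower bound, valid when $n$ exceeds a fixed polynomial in $1/\epsilon$. Any randomized algorithm which, for every symmetric $n\times n$ matrix $B$, finds with probability at least $1/2$ a unit vector $v$ with $v^TBv\le\lambda_1(B)+\epsilon\|B\|$ needs $\Omega(\epsilon^{-1/2}\log n)$ products with $B$.

To apply this, take $f(Y)=\frac12\operatorname{tr}(Y^TBY)$, whose gradient costs $k$ products. Let $g_1\ge\dots\ge g_k\ge1/2$ be the eigenvalues of $G$. The trace inequality and eigenvalue interlacing give
$$
f_W(X)-\min f_W\ge\tfrac12\sum_{i\le k}g_i\big(\lambda_i(X^TBX)-\lambda_i(B)\big)\ge\tfrac14\big(\lambda_1(X^TBX)-\lambda_1(B)\big).
$$
So solving (1.1) to accuracy $\epsilon\|B\|/4$ yields such a vector $v$ after $k$ further products.

### 5.3. The Number of Local Minima

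The estimate (5.1) also says something about the objective itself.

**Corollary 5.3.** *For every $n$ and every quadratic $f$, the expected number of distinct values taken by $f_W$ at its local minimizers on $S_{n,k}$ is at most $C_k\,\sigma^{-k(k+1)/2}$.*

*Proof.* Continue the first phase indefinitely, with exact eigenvectors in place of the Lanczos runs. By Lemma 2.3(b), every local minimizer gives a critical pair for $P=0$. As in the proof of Theorem 5.1(b), the values of $F$ at these pairs are covered, for every $s$, by $(m+1)\mathcal N_s(b)$ intervals of length $14\eta_s$. So there are at most $(m+1)\liminf_s\mathcal N_s(b)$ such values. Now use (2.3), (5.1) and Fatou's lemma. ∎

### 5.4. Other Quadratic Constraints

The same rate holds for inequality constraints. The case $p=1$ below includes the Celis–Dennis–Tapia problem, in which a nonconvex quadratic is minimized over the intersection of two ellipsoids.

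**Corollary 5.4.** *Fix $p\ge1$, $\sigma$ and $\delta$. Let $q_0,\dots,q_p$ be quadratic polynomials on $\mathbb R^n$ whose values, gradients and Hessians at $0$ have norm at most $1$, with the operator norm for the Hessians. Let $\beta$ be uniformly distributed in a cube of side $\sigma$ contained in $[\frac12,2]\times[-2,2]^p$. Consider*
$$
\min\{q_0(y):\ |y|^2\le\beta_0,\ \ q_i(y)\le\beta_i\ \ (i=1,\dots,p)\}.
$$
*With probability at least $1-\delta$, a method using $O(\epsilon^{-1/2}\log(n/\epsilon))$ matrix-vector products returns a point $y$ with the following property. If the problem is feasible, then $y$ violates each constraint by at most $\epsilon$, and $q_0(y)$ exceeds the optimal value by at most $\epsilon$.*

*Proof.* Let $v(\beta)$ be the optimal value. When the problem is infeasible, set $v(\beta)$ equal to a constant which bounds $|q_0|$ on the ball of radius $\sqrt2$. On every line with direction $\mathbf e=(0,1,\dots,1)$, the function $v$ is bounded and nonincreasing. By the Vitali covering lemma, the points of the line at which $v(\beta)-v(\beta+t\mathbf e)>\rho t$ for some $t>0$ have measure at most $C/\rho$.

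Take $\rho=C/(\sigma\delta)\ge1$. With probability at least $1-\delta/2$, $\beta$ is not such a point. Writing $\chi(y)=\max_{i\ge1}(q_i(y)-\beta_i)_+$, we then have
$$
q_0(y)+2\rho\chi(y)\ge v(\beta)+\rho\chi(y)\qquad\text{for }|y|^2\le\beta_0.
$$
If the problem is feasible, the left side has minimum $v(\beta)$. So it is enough to minimize the left side over the ball to accuracy $\epsilon$.

Let $\tau=1/(1+\beta_0)$ and $x=(w,t,t')\in\mathbb R^n\times\mathbb R\times\mathbb R^{p+2}$, where $t'$ is a slack variable. Let $\hat q_i(x)=t^2q_i(w/t)$ be the homogenization of $q_i$. On the unit vectors with $t^2=\tau$, the point $y=w/t$ ranges over the ball, and the function
$$
\hat q_0(x)+2\rho\max_{i\ge1}\big(\hat q_i(x)-\tau\beta_i\big)_++\rho'|t^2-\tau|
$$
equals $\tau(q_0(y)+2\rho\chi(y))$. Every unit vector is within $C|t^2-\tau|$ of one with $t^2=\tau$. So for $\rho'=C\rho$, moving to the nearest such vector does not increase the function.

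After rescaling, this function has the form (2.1) with $m=p+1$. The vector $b$ is a constant multiple of $\tau(1,\beta_1,\dots,\beta_p)$, and it has density at most $C\sigma^{-m}$. The result follows from Theorem 5.1(a) and (b), applied with failure probability $\delta/2$. ∎

## 6. Conclusion

For a fixed number of columns and randomly perturbed weights, the global minimization of an arbitrary quadratic on the Stiefel manifold has the same gradient complexity as the computation of one eigenvector. In particular, the $\sqrt\kappa$ scaling observed in [20] is attainable globally for the whole quadratic class, including objectives with spurious local minima.

The result concerns Algorithm 1, and it does not establish a rate for the restarted momentum methods of [20]. It holds for most weights rather than for each prescribed weight, and we have not tried to optimize its dependence on $k$. A natural next step is to find a practical method with the same guarantee. Another is to treat the quartic energies of electronic structure theory, where the corresponding eigenvalue problem no longer depends on a bounded number of parameters.

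## References

[1] K. Ahn and S. Sra, *From Nesterov's estimate sequence to Riemannian acceleration*, COLT, 2020.

[2] F. Alimisis, S. Vary and B. Vandereycken, *A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem*, arXiv:2406.18433.

[3] R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, arXiv:1910.14459.

[4] S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal approximate polytope membership*, SODA, 2017.

[5] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008).

[6] A. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993).

[7] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016).

[8] S. Burer and K. Park, *A strengthened SDP relaxation for quadratic optimization over the Stiefel manifold*, arXiv:2208.03125.

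[9] C. Criscitiello and N. Boumal, *An accelerated first-order method for non-convex optimization on manifolds*, arXiv:2008.02252.

[10] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970).

[11] B. Feng and G. Wu, *A block Lanczos method for large-scale quadratic minimization problems with orthogonality constraints*, SIAM J. Sci. Comput., 46 (2024).

[12] K. Gilman, S. Burer and L. Balzano, *A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold*, arXiv:2205.13653.

[13] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Comput. Complexity, 14 (2005).

[14] E. Hazan and T. Koren, *A linear-time algorithm for trust region problems*, Math. Program., 158 (2016).

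[15] F. Kangal, K. Meerbergen, E. Mengi and W. Michiels, *A subspace method for large-scale eigenvalue optimization*, SIAM J. Matrix Anal. Appl., 39 (2018).

[16] J. Kim and I. Yang, *Accelerated gradient methods for geodesically convex optimization: tractable algorithms and convergence analysis*, ICML, 2022.

[17] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992).

[18] Z. Lai, L.-H. Lim and T. Tang, *Stiefel optimization is NP-hard*, preprint, 2025.

[19] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, NeurIPS, 2015.

[20] J. W. Siegel, *Accelerated optimization with orthogonality constraints*, arXiv:1903.05204.

[21] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.

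[22] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004).

[23] T. Tang, Y. Khoo, Z. Lai and L.-H. Lim, *Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time*, arXiv:2611.37748.

[24] A. L. Wang and F. Kılınç-Karzan, *The generalized trust region subproblem: solution complexity and convex hull results*, Math. Program., 191 (2022).

[25] H. Zhang and S. Sra, *An estimate sequence for geodesically convex optimization*, COLT, 2018.

## Appendix A. Proof of Lemma 3.1

We work in an eigenbasis of $H$. Put
$$
D_-=\operatorname{diag}(\lambda_J-\lambda_l)_{l\le J},\qquad D_+=\operatorname{diag}(\lambda_i-\lambda_J)_{i>J}.
$$
For a frame $U$, let $\Pi_1$ and $\Pi_2$ be the diagonal blocks of $UU^T$, of sizes $J$ and $N-J$. Then
$$
e(U)=\operatorname{tr}\big(D_-(I-\Pi_1)\big)+\operatorname{tr}(D_+\Pi_2),\qquad\operatorname{tr}(I-\Pi_1)=\operatorname{tr}\Pi_2\le J. \tag{A.1}
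$$
If $U$ has the same span as $\begin{bmatrix}I\\T\end{bmatrix}$, then $\Pi_1=(I+T^TT)^{-1}$ and $\Pi_2=T(I+T^TT)^{-1}T^T$. Hence
$$
I-\Pi_1\preceq T^TT,\qquad\Pi_2\preceq TT^T. \tag{A.2}
$$
When $\|T\|\le1$, the reverse inequalities hold with a factor $1/2$ on the right.

Applying a polynomial $\pi(H)$ to the block multiplies $T_{il}$ by $\pi(\lambda_i)/\pi(\lambda_l)$. The Ritz frame has the smallest error of all frames in the Krylov space, so it is enough to exhibit a good polynomial.

Let $\pi_a$ be the Chebyshev polynomial of degree $d$ for the interval $[a,a+4m+4]$, normalized by $\pi_a(a)=1$. It is bounded by $1$ on that interval and decreasing on $(-\infty,a]$. It satisfies $\pi_a(a-w)\ge\frac12\exp(d\sqrt w/C)$ for $0\le w\le4m+4$.

*Part (b).* For the frame $U_0$, (A.1) gives $\operatorname{tr}(I-\Pi_1)\le e(U_0)/\gamma$. This is the distance estimate.

If $e(U_0)\le\gamma/2$, then $\Pi_1\succeq I/2$, so $T$ exists and $\|T\|\le1$. The reverse of (A.2) gives
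$$
\sum_{i>J\ge l}(\lambda_i-\lambda_l)T_{il}^2\le2e(U_0).
$$
The polynomial $\pi_{\lambda_{J+1}}$ multiplies every $|T_{il}|$ by at most $2\exp(-d\sqrt\gamma/C)$. By (A.1) and (A.2), the resulting error is at most $8\exp(-2d\sqrt\gamma/C)\,e(U_0)$.

*Part (a).* For a Gaussian block, $T=G_2G_1^{-1}$, where $G_1$ is a $J\times J$ Gaussian matrix and $G_2$ is an $(N-J)\times J$ Gaussian matrix. With probability at least $1-p$, we have both $|G_2|^2\le2NJ/p$ and $\|G_1^{-1}\|\le C/p$. Then $|T|^2\le CN/p^3$.

Put $w=\eta/(4J)$ and $\pi=\pi_{\lambda_J}\pi_{\lambda_J+w}$, which has degree $2d$. For $l\le J<i$, each of the two factors is at least as large at $\lambda_l$ as its absolute value at $\lambda_i$. If $\lambda_l\le\lambda_J-w$ or $\lambda_i\ge\lambda_J+w$, then the growth of one of the factors gives
$$
|\pi(\lambda_i)/\pi(\lambda_l)|\le2\exp(-d\sqrt w/C).
$$
Now apply (A.1) to the filtered block. The diagonal entries of $D_\pm$ which are at most $w$ contribute at most $2Jw=\eta/2$. By (A.2), the other entries contribute at most $C\exp(-2d\sqrt w/C)\,N/p^3$. This is at most $\eta/2$ when $d\ge C\eta^{-1/2}\log(N/(\eta p))$. ∎
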